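\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,xspace,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\AK}{\mathrm{AK}}
\newcommand{\adasgd}{\textsf{AdaSGD}\xspace}

\title{AdaGrad Stepsizes without Decorrelation:\\
A Short Proof of High Probability Convergence under Affine Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Attia and Koren (2023) that SGD with AdaGrad stepsizes converges with high probability on smooth non-convex objectives, with unknown parameters, unbounded gradients and affine noise.
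Earlier proofs replace the stepsize by a predictable proxy and then control the resulting error.
We use no proxy.
The only probabilistic step is a Hoeffding bound for a martingale in which the stepsizes do not appear as weights; they are put back deterministically, by cutting the trajectory where a partial sum is smallest.
The argument recovers the full theorem and saves a logarithmic factor.
A similar argument gives the companion theorem for convex objectives, with a better dependence on the initial accumulator.
\end{abstract}

\section{Introduction}

SGD with AdaGrad stepsizes, called \adasgd or AdaGrad-Norm, is the scalar version of the method of \citet{duchi2011} and \citet{mcmahan2010}.
Given $\eta,\gamma>0$ and a stochastic gradient $g_t$ of $f$ at $w_t$, it moves to
\begin{equation}\label{eq:update}
    w_{t+1}=w_t-\frac{\eta}{G_t}\,g_t,
    \qquad
    G_t=\Bigl(\gamma^2+\sum_{s=1}^t\norm{g_s}^2\Bigr)^{1/2}.
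\end{equation}
\citet{attia2023} proved that for smooth $f$ and any $\eta,\gamma$, this method attains the rate $\widetilde O(1/T+\sigma_0/\sqrt T)$ of tuned SGD with high probability.
The gradients may be unbounded, and the squared noise may be as large as $\sigma_0^2+\sigma_1^2\norm{\nabla f(w_t)}^2$.

The obstacle to such a result is that $G_t$ depends on $g_t$, so the expected update need not be a descent direction.
The usual remedy, going back to \citet{ward2019}, is \emph{decorrelation}.
One designs a proxy for $G_t$ that is known before $g_t$ is drawn, analyzes the martingale weighted by the proxy, and bounds the cost of the substitution.
\cref{table:proofs} lists analyses of this kind.
We show that the theorem of Attia and Koren needs none of these three steps.

\begin{table}[ht]
\centering\small
\caption{\label{table:proofs}
Non-convex analyses of AdaGrad stepsizes with unknown smoothness.
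High probability means polylogarithmic dependence on $1/\delta$.
Hong and Lin treat the coordinate-wise method, and their bounds depend on the dimension.}
\smallskip
\begin{tabular}{lcccl}
\toprule
& \textsc{high} & \textsc{unbounded} & \textsc{affine} & \textsc{substitute}\\
& \textsc{probability} & \textsc{gradients} & \textsc{noise} & \textsc{for} $G_t$\\
\midrule
\citet{ward2019}  &            &            &            & proxy\\
\citet{faw2022}   &            & \checkmark & \checkmark & proxy\\
\citet{wang2023}  &            & \checkmark & \checkmark & $G_{t-1}$\\
\citet{kavis2022} & \checkmark &            &            & $G_{t-1}$\\
\citet{liu2023}   & \checkmark & \checkmark &            & proxy\\
\citet{attia2023} & \checkmark & \checkmark & \checkmark & proxy\\
\citet{hong2024}  & \checkmark & \checkmark & \checkmark & proxy\\
\textbf{This paper} & \checkmark & \checkmark & \checkmark & none\\
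\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

\begin{itemize}[leftmargin=*]
\item
Our main contribution is a new proof of both parts of Theorem~1 of \citet{attia2023}, with no loss in any parameter (\cref{thm:nonconvex}).
Their proof combines a regret bound, a proxy stepsize with two lemmas on its error, a proxy-weighted martingale with a union bound over time, and an unweighted martingale.
We keep only the last of these.
The others are replaced by one deterministic inequality (\cref{lem:cut}), whose proof consists of two displays.
For fixed confidence and problem parameters with $\sigma_1>0$, the leading term of the rate also improves from $\sigma_0\log^2T/\sqrt T$ to $\sigma_0\log T/\sqrt T$.
\item
We prove their convex theorem without a proxy as well (\cref{thm:convex}).
Their bound on the squared distance to a minimizer has a term of order $\gamma^{-4}$, which ours does not.
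\end{itemize}
The only probabilistic results we quote are Hoeffding's lemma and Ville's inequality.

\subsection{Analysis overview}

Write $v_s=\nabla f(w_s)$, and suppose first that the noise has norm at most $\sigma$.
By smoothness, the task is to bound $\sum_{s\le t}v_s\cdot g_s/G_s$ from below.

\paragraph{Concentration without stepsizes.}
The unweighted sums $S_t=\sum_{s\le t}v_s\cdot g_s$ are easy to control.
With probability $1-\delta$,
\[
    \sum_{s\le t}\norm{v_s}^2\le 2S_t+2\sigma^2\ln\tfrac1\delta
    \qquad\text{for all }t.
\]
This is a time-uniform form of Lemma~3 of \citet{attia2023}, who use it only after the function values have been bounded by other means.
Our observation is that it already bounds them.

\paragraph{Cutting at the minimum.}
Let $S_\tau$ be the smallest of $S_0,\dots,S_t$.
Every partial sum that starts right after $\tau$ is nonnegative, and decreasing weights preserve this property.
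So the steps after $\tau$ contribute a nonnegative amount, however the weights depend on the noise.
As for the earlier steps, $S_\tau\le S_0=0$, so the display above gives $\sum_{s\le\tau}\norm{v_s}^2\le2\sigma^2\ln\frac1\delta$.
These gradients are small enough for Cauchy--Schwarz to suffice.

\paragraph{Affine noise.}
A bound on the function values up to time $t$ bounds the noise up to time $t$, which in turn bounds the next function value.
We take this induction from \citet{attia2023}.

\subsection{Additional related work}

\paragraph{Other analyses of AdaGrad.}
The closest later proof we know is that of \citet{hong2024}, which covers momentum and a more general noise model.
Like us, they read the bound on function values and the rate off a single descent inequality, but they reach that inequality by decorrelation.
\citet{wang2023} simplify the analysis of \citet{faw2022} under a second moment assumption, with polynomial dependence on $1/\delta$.
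More recent work treats heavy-tailed noise \citep{liu2026,jiang2027} and lower bounds in the convex case \citep{ou2026}.

\paragraph{Origins of the techniques.}
\citet{ivgi2023} use summation by parts to remove monotone random weights from a martingale in their analysis of the DoG stepsize.
In our non-convex setting that device alone would leave an error of order $\sigma^2/\gamma$, whereas the theorem allows only $\log(1/\gamma)$; this is the reason for the cut.
Restarting a sequence at its smallest partial sum is familiar from the cycle lemma \citep{dvoretzky1947}.
The logarithmic estimate in \cref{lem:standard} is standard, and our derivation follows \citet{faw2022} and \citet{attia2023}.
\cref{lem:convex} rests on an empirical Bernstein bound, which we prove directly; sharper ones are due to \citet{howard2021}.
We follow \citet{carmon2022} and \citet{attia2023} in using such a bound to confine the iterates.

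\section{Preliminaries}

The objective $f:\reals^d\to\reals$ has minimum value $f^\star$ and is $\beta$-smooth for some $\beta>0$, meaning that $\nabla f$ is $\beta$-Lipschitz in the Euclidean norm.
Consequently, for all $x,y$,
\begin{equation}\label{eq:smooth}
    f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\tfrac\beta2\norm{y-x}^2,
    \qquad
    \norm{\nabla f(x)}^2\le2\beta\,(f(x)-f^\star),
\end{equation}
where the second inequality follows from the first at $y=x-\nabla f(x)/\beta$.
We run \eqref{eq:update} for $T$ steps from a fixed $w_1$, and write $v_t=\nabla f(w_t)$ and $\Delta_t=f(w_t)-f^\star$.

\paragraph{Noise model.}
Let $\E_{t-1}$ denote expectation given $g_1,\dots,g_{t-1}$.
As in the two main theorems of \citet{attia2023}, there are $\sigma_0,\sigma_1\ge0$ such that, almost surely,
\[
    \E_{t-1}[g_t]=v_t,
    \qquad
    \norm{g_t-v_t}\le\rho_t:=\sqrt{\sigma_0^2+\sigma_1^2\norm{v_t}^2}.
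\]

\paragraph{Probabilistic tools.}
Hoeffding's lemma \citep{hoeffding1963} states that $\E e^Z\le e^{c^2/2}$ if $\E Z=0$ and $|Z|\le c$.
Ville's inequality \citep{ville1939} states that a nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
Thus, if $(Y_s)$ is adapted and $\E_{s-1}e^{Y_s}\le1$ for all $s$, then
\begin{equation}\label{eq:ville}
    \Pr\Bigl(\,\sum_{s=1}^tY_s\le\ln\tfrac1\delta\ \text{ for all }t\Bigr)\ge1-\delta.
\end{equation}

\paragraph{Additional notation.}
Empty sums are zero. We set
\[
    V_t=\sum_{s=1}^t\norm{v_s}^2,
    \qquad
    S_t=\sum_{s=1}^tv_s\cdot g_s,
    \qquad
    H_t=\Bigl(\sum_{s=1}^t\norm{g_s}^2\Bigr)^{1/2},
    \qquad
    Q_t=\sum_{s=1}^t\frac{\norm{g_s}^2}{G_s^2},
\]
so that $G_t^2=\gamma^2+H_t^2$. We also use the two logarithms
\[
    L=\ln\frac1\delta,
    \qquad
    C=\ln\Bigl(1+\frac{2\sigma_0^2T+8(1+\sigma_1^2)(\eta^2\beta^2T^3+\beta\Delta_1T)}{\gamma^2}\Bigr).
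\]

\section{Analysis in the non-convex case}\label{sec:nonconvex}

\begin{theorem}\label{thm:nonconvex}
Let $f$ be $\beta$-smooth and $\delta\in(0,1)$.
With probability at least $1-\delta$, the iterates of \adasgd satisfy
\begin{enumerate}[label=(\roman*)]
\item
$\displaystyle
    \frac1T\sum_{t=1}^T\norm{\nabla f(w_t)}^2
    \le\frac{6K\sigma_0}{\sqrt T}
    +\Bigl(\frac{4\gamma\Delta_1}{\eta}+10(1+\sigma_1^2)K^2\Bigr)\frac1T;
$
\item
$\Delta_t\le F$ for every $t\le T+1$.
\end{enumerate}
Here
\begin{gather*}
    F=2\Delta_1+2\eta\sigma_0\sqrt{2LC}+4\eta^2\beta\sigma_1^2LC+\eta^2\beta C,
    \\
    \sigma=\sqrt{\sigma_0^2+2\beta\sigma_1^2F},
    \qquad
    B=\sigma\sqrt{2L},
    \qquad
    K=F/\eta+\eta\beta+B.
\end{gather*}
\end{theorem}

Let us check that this contains Theorem~1 of \citet{attia2023}.
That theorem takes $\delta<1/3$ and, with $\Lambda=\log_2(T/\delta)$ and $C_1=C/\ln2$, asserts (ii) with
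\[
    F_{\AK}=2\Delta_1+(3\Lambda+4C_1)\eta\sigma_0+(9\Lambda^2+16C_1^2)\eta^2\beta\sigma_1^2+\eta^2\beta C_1.
\]
With $K_{\AK}=2F_{\AK}/\eta+\eta\beta$, its bound in (i) is
\[
    O(K_{\AK})\frac{\sigma_0}{\sqrt T}
    +O\Bigl(\frac{\gamma\Delta_1}{\eta}+(1+\sigma_1^2L)K_{\AK}^2+\sigma_0^2L\Bigr)\frac1T.
\]
In this range $1\le L\le\Lambda$.
From $2\sqrt{2LC}\le L+2C$ and $4LC\le2L^2+2C^2$ we get $F\le F_{\AK}$.
Moreover $\eta B\le\eta\sigma_0\sqrt{2L}+2\eta^2\beta\sigma_1^2L+F/2\le F_{\AK}$, so $K\le K_{\AK}$.
Both parts of their theorem follow.

\subsection{Proof of \texorpdfstring{\cref{thm:nonconvex}}{Theorem 1}}

We use three lemmas, each proved below.
The first is the only probabilistic step.

\begin{lemma}\label{lem:hoeffding}
With probability at least $1-\delta$, we have $V_t\le2S_t+B^2$ for every $t\ge0$ such that $\rho_1,\dots,\rho_t\le\sigma$.
\end{lemma}

The second holds for arbitrary vectors $v_s,g_s$ and takes the place of decorrelation.

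\begin{lemma}\label{lem:cut}
If $V_r\le2S_r+B^2$ for all $0\le r\le t$, then
\[
    \sum_{s=1}^t\frac{v_s\cdot g_s}{G_s}\ge\frac{\max\{S_t,0\}}{G_t}-B\sqrt{Q_t}.
\]
\end{lemma}

The third collects routine estimates.

\begin{lemma}\label{lem:standard}
Almost surely,
\begin{enumerate}[label=(\alph*),nosep]
\item $H_T^2\le2\sigma_0^2T+2(1+\sigma_1^2)V_T$;
\item $Q_T\le C$;
\item $G_T\sqrt{Q_T}\le(1+\sqrt C)H_T$ and $G_TQ_T\le(1+C)H_T$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of \cref{thm:nonconvex}]
By $\sigma\le\sigma_0+\sigma_1\sqrt{2\beta F}$ and AM--GM, we have
$\eta B\sqrt C\le\eta\sigma_0\sqrt{2LC}+2\eta^2\beta\sigma_1^2LC+F/2$.
By the definition of $F$, this says
\begin{equation}\label{eq:closure}
    \Delta_1+\eta B\sqrt C+\tfrac12\eta^2\beta C\le F.
\end{equation}
We work on the event of \cref{lem:hoeffding} and prove (ii) by induction, starting from $\Delta_1\le F$.
Suppose that $\Delta_1,\dots,\Delta_t\le F$ for some $t\le T$.
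Then $\rho_1,\dots,\rho_t\le\sigma$ by \eqref{eq:smooth}, so the hypothesis of \cref{lem:cut} holds.
Summing the smoothness inequality over the first $t$ steps gives
$\Delta_{t+1}\le\Delta_1-\eta\sum_{s\le t}v_s\cdot g_s/G_s+\frac12\eta^2\beta Q_t$,
and hence
\begin{equation}\label{eq:main}
    \Delta_{t+1}+\eta\,\frac{\max\{S_t,0\}}{G_t}
    \le\Delta_1+\eta B\sqrt{Q_t}+\tfrac12\eta^2\beta Q_t.
\end{equation}
Since $Q_t\le Q_T\le C$, the right side is at most $F$ by \eqref{eq:closure}.
This proves (ii).

For (i), take $t=T$ in \eqref{eq:main} and multiply by $G_T/\eta$.
Using $G_T\le\gamma+H_T$, \cref{lem:standard}(c) and \eqref{eq:closure},
\[
    S_T\le\frac{\gamma\Delta_1}{\eta}
    +\Bigl(\frac{\Delta_1}{\eta}+B(1+\sqrt C)+\frac{\eta\beta}{2}(1+C)\Bigr)H_T
    \le\frac{\gamma\Delta_1}{\eta}+KH_T.
\]
By \cref{lem:standard}(a) and AM--GM, $2KH_T\le3K\sigma_0\sqrt T+4(1+\sigma_1^2)K^2+V_T/2$.
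As $B\le K$,
\[
    V_T\le2S_T+B^2
    \le\frac{2\gamma\Delta_1}{\eta}+3K\sigma_0\sqrt T+5(1+\sigma_1^2)K^2+\frac{V_T}{2},
\]
which rearranges to (i).
\end{proof}

\subsection{Proof of \texorpdfstring{\cref{lem:hoeffding}}{Lemma 1}}

\begin{proof}
If $\sigma=0$, there is no noise and $S_t=V_t$.
Otherwise, since $v_s$ and $\rho_s$ are determined before $g_s$ is drawn, Hoeffding's lemma gives $\E_{s-1}e^{Y_s}\le1$ for
\[
    Y_s=\frac{v_s\cdot(v_s-g_s)}{\sigma^2}-\frac{\rho_s^2\norm{v_s}^2}{2\sigma^4}.
\]
On the event in \eqref{eq:ville}, whenever $\rho_1,\dots,\rho_t\le\sigma$ we have
$\frac12V_t-S_t\le\sigma^2\sum_{s\le t}Y_s\le\sigma^2L=\frac12B^2$.
\end{proof}

\subsection{Proof of \texorpdfstring{\cref{lem:cut}}{Lemma 2}}

\begin{proof}
Choose $\tau\in\{0,\dots,t\}$ minimizing $S_\tau$.
Then $S_\tau\le S_0=0$, so $V_\tau\le B^2$, and by Cauchy--Schwarz
\[
    \sum_{s=1}^\tau\frac{v_s\cdot g_s}{G_s}\ge-\sqrt{V_\tau Q_\tau}\ge-B\sqrt{Q_t}.
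\]
For the remaining terms, $v_s\cdot g_s=S_s-S_{s-1}$, while $S_{s-1}-S_\tau\ge0$ and $G_{s-1}\le G_s$. Therefore
\[
    \sum_{s=\tau+1}^t\frac{v_s\cdot g_s}{G_s}
    \ge\sum_{s=\tau+1}^t\Bigl(\frac{S_s-S_\tau}{G_s}-\frac{S_{s-1}-S_\tau}{G_{s-1}}\Bigr)
    =\frac{S_t-S_\tau}{G_t}
    \ge\frac{\max\{S_t,0\}}{G_t}.
    \qedhere
\]
\end{proof}

\subsection{Proof of \texorpdfstring{\cref{lem:standard}}{Lemma 3}}

\begin{proof}
Summing $\norm{g_t}^2\le2\norm{v_t}^2+2\rho_t^2$ gives (a).
Each step has length at most $\eta$, so $\norm{v_t}\le\sqrt{2\beta\Delta_1}+\eta\beta T$ for $t\le T$, and $V_T\le4(\beta\Delta_1T+\eta^2\beta^2T^3)$.
Together with (a) and $1-x\le\ln(1/x)$, this gives (b):
\[
    Q_T=\sum_{t=1}^T\Bigl(1-\frac{G_{t-1}^2}{G_t^2}\Bigr)
    \le\ln\Bigl(1+\frac{H_T^2}{\gamma^2}\Bigr)\le C.
\]
Finally, $G_t\ge\gamma$ implies $\gamma^2Q_T\le H_T^2$.
Hence $G_T^2Q_T=\gamma^2Q_T+H_T^2Q_T\le(1+C)H_T^2$, which with (b) gives (c).
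\end{proof}

\section{Analysis in the convex case}\label{sec:convex}

Now let $f$ be convex, fix a minimizer $w^\star$, and write $d_t=\norm{w_t-w^\star}$.
The constants $F$ and $\sigma$ are those of \cref{thm:nonconvex}.

\begin{theorem}\label{thm:convex}
Let $f$ be convex and $\beta$-smooth, and let $\delta\in(0,1/3)$.
With probability at least $1-2\delta$, the iterates of \adasgd satisfy
\begin{enumerate}[label=(\roman*)]
\item
$\displaystyle
    f\Bigl(\frac1T\sum_{t=1}^Tw_t\Bigr)-f^\star
    \le\frac{10D^2}{\eta}\,\frac{\sigma_0}{\sqrt T}
    +\Bigl(\frac{2\gamma d_1^2}{\eta}+18\beta(1+\sigma_1^2)\frac{D^4}{\eta^2}\Bigr)\frac1T;
$
\item
$d_t\le D$ for every $t\le T+1$.
\end{enumerate}
Here
\[
    \ell=\ln(T/\delta),
    \qquad
    R=(2+6\sigma/\gamma)\,\ell,
    \qquad
    D=d_1+3\eta R(1+C).
\]
\end{theorem}

In particular,
\[
    D^2=\widetilde O\bigl(d_1^2+\eta^2+\eta^2\gamma^{-2}(\sigma_0^2+\beta\sigma_1^2F)\bigr).
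\]
Theorem~2 of \citet{attia2023} specifies $D^2$ up to logarithmic factors, as this expression plus $\eta^2\sigma_1^2+\eta^2\gamma^{-4}(\sigma_0^4+\beta^2\sigma_1^4F^2)$.
Each term of (i) appears in their rate, so their theorem follows on replacing $\delta$ by $\delta/2$.
We have not optimized the logarithms in $D$, and their powers can exceed those in the explicit radius of that paper's appendix.

\subsection{Proof of \texorpdfstring{\cref{thm:convex}}{Theorem 2}}

The roles of $S_t$ and $V_t$ are now played by
\[
    A_t=\sum_{s=1}^tg_s\cdot(w_s-w^\star),
    \qquad
    P_t=\sum_{s=1}^tv_s\cdot(w_s-w^\star).
\]
By convexity, $v_s\cdot(w_s-w^\star)\ge\Delta_s\ge0$.
Again we need concentration only for the unweighted sum; the proof is in \cref{sec:appendix}.

\begin{lemma}\label{lem:convex}
Fix $\bar\sigma\ge0$.
With probability at least $1-\delta$,
\[
    A_t\ge\tfrac12P_t-\ell D\,(2H_t+6\bar\sigma)
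\]
for every $0\le t\le T$ such that $\rho_s\le\bar\sigma$ and $d_s\le D$ for all $s\le t$.
\end{lemma}

\begin{proof}[Proof of \cref{thm:convex}]
Take $\bar\sigma=\min\{\sigma,\sigma_0+\sigma_1\beta D\}$ and work on the events of \cref{thm:nonconvex,lem:convex}.
For $s\le T$ we have $\rho_s\le\sigma$ and $\norm{v_s}\le\beta d_s$, so $d_s\le D$ implies $\rho_s\le\bar\sigma$.

We prove (ii) by induction, starting from $d_1\le D$.
Suppose that $d_1,\dots,d_t\le D$ for some $t\le T$.
\cref{lem:convex} gives $A_s/G_s\ge-RD$ for $0\le s\le t$.
Since $0\le1-G_{s-1}/G_s\le\norm{g_s}^2/G_s^2$, summation by parts yields
\[
    \sum_{s=1}^t\frac{A_s-A_{s-1}}{G_s}
    =\frac{A_t}{G_t}+\sum_{s=1}^t\frac{A_{s-1}}{G_{s-1}}\Bigl(1-\frac{G_{s-1}}{G_s}\Bigr)
    \ge\frac{A_t}{G_t}-RD\,Q_t.
\]
Expanding the updates gives $d_{t+1}^2=d_1^2-2\eta\sum_{s\le t}(A_s-A_{s-1})/G_s+\eta^2Q_t$.
As $\eta\le RD$, we obtain
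\begin{equation}\label{eq:convexmain}
    d_{t+1}^2+2\eta\,\frac{A_t}{G_t}\le d_1^2+3\eta RD\,Q_t.
\end{equation}
Using $A_t/G_t\ge-RD$ and $Q_t\le C$, we conclude that $d_{t+1}^2\le d_1^2+3\eta RD(1+C)\le D^2$.
This proves (ii).

For (i), take $t=T$ in \eqref{eq:convexmain} and multiply by $G_T$.
By $G_T\le\gamma+H_T$ and \cref{lem:standard}(c),
\[
    2\eta A_T\le\gamma d_1^2+\bigl(d_1^2+3\eta RD(1+C)\bigr)H_T\le\gamma d_1^2+D^2H_T.
\]
Put $M=D^2/\eta$ and note that $M\ge6\ell D\ge D$.
\cref{lem:convex} then gives
\[
    P_T\le2A_T+\ell D(4H_T+12\bar\sigma)\le\frac{\gamma d_1^2}{\eta}+2MH_T+2M\bar\sigma.
\]
By \eqref{eq:smooth}, $V_T\le2\beta\sum_{t\le T}\Delta_t\le2\beta P_T$.
Hence \cref{lem:standard}(a), the choice of $\bar\sigma$ and AM--GM give
\begin{align*}
    2MH_T&\le3M\sigma_0\sqrt T+8\beta(1+\sigma_1^2)M^2+\tfrac12P_T,\\
    2M\bar\sigma&\le2M\sigma_0\sqrt T+\beta(1+\sigma_1^2)M^2.
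\end{align*}
Thus $\sum_{t\le T}\Delta_t\le P_T\le2\gamma d_1^2/\eta+10M\sigma_0\sqrt T+18\beta(1+\sigma_1^2)M^2$, and (i) follows by convexity.
\end{proof}

\appendix

\section{Proof of \texorpdfstring{\cref{lem:convex}}{Lemma 4}}\label{sec:appendix}

\begin{proof}
If $\bar\sigma=0$, then $A_t=P_t\ge0$ for the times $t$ in question, so assume $\bar\sigma>0$.
Let
\[
    z_s=\frac{(v_s-g_s)\cdot(w_s-w^\star)}{D}\,\mathbf 1\{\rho_s\le\bar\sigma,\ d_s\le D\},
    \qquad
    Z_t=\Bigl(\sum_{s=1}^tz_s^2\Bigr)^{1/2}.
\]
The indicator is determined before $g_s$ is drawn, so $\E_{s-1}z_s=0$; also $|z_s|\le\bar\sigma$.
Recall that $e^{y-y^2}\le1+y$ for $|y|\le\frac12$.
Hence, for each integer $k\ge1$, \eqref{eq:ville} applies to $Y_s=y_s-y_s^2$ with $y_s=z_s/(2k\bar\sigma)$.
By a union bound over $k\le T$, with probability at least $1-\delta$,
\[
    \sum_{s=1}^tz_s\le\frac{Z_t^2}{2k\bar\sigma}+2k\bar\sigma\ell
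    \qquad\text{for all }t\le T\text{ and }1\le k\le T.
\]
Given $t$, take the least $k\ge1$ with $2k\bar\sigma\ge Z_t/\sqrt\ell$.
It is at most $T$, because $Z_t\le\bar\sigma\sqrt T$ and $\ell\ge1$, and it satisfies $2k\bar\sigma\le Z_t/\sqrt\ell+2\bar\sigma$.
Therefore $\sum_{s\le t}z_s\le2\sqrt\ell\,Z_t+2\bar\sigma\ell$.

Now let $t$ be as in the statement, so that the first $t$ indicators equal $1$.
For $s\le t$ put $m_s=v_s\cdot(w_s-w^\star)/D\ge0$.
Since $d_s\le D$,
\[
    \norm{g_s}^2\ge(m_s-z_s)^2\ge z_s^2-2\bar\sigma m_s,
\]
and summing gives $Z_t\le H_t+\sqrt{2\bar\sigma P_t/D}$.
By AM--GM and $\sqrt\ell\le\ell$,
\[
    P_t-A_t=D\sum_{s=1}^tz_s
    \le2\sqrt\ell\,DH_t+2\sqrt{2\bar\sigma\ell DP_t}+2\bar\sigma\ell D
    \le\tfrac12P_t+\ell D\,(2H_t+6\bar\sigma).
    \qedhere
\]
\end{proof}

\end{document}
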